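# Connectionist Sieve Estimation: Least Squares Networks Use Few of Their Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract**—*White (1990) proved consistency for networks whose output weights have sum norm at most $\Delta$ and whose $q$ hidden units share an input weight budget $q\Delta$. He allowed $q$ to grow almost as fast as the sample size $n$. We ask how many of these units the trained network uses. Suppose the units are logistic, the $r$ inputs are recorded to $O(\log n)$ digits, and the targets carry continuous noise. With probability tending to one, at every local minimum of squared error the outputs of the active units span a space of dimension $O((q\Delta\log n)^{r/(r+1)})$. If input weights are bounded unit by unit, the dimension is $O((\Delta\log n)^r)$, however large $q$ may be. These are bounds on exact rank, and both orders are attained. In the second case it follows that the error surface has no spurious valleys once $q$ is of order $(\Delta\log n)^r$. For $\Delta=\log n$ this width is polylogarithmic, whereas earlier exact results for sigmoid networks need width of order $n$. We also draw consequences for cross-validation.*

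**Keywords**—Feedforward networks, Sieve estimation, Local minima, Sparsity, Spurious valleys, Cross-validation.

## 1. INTRODUCTION

White (1990) showed that least squares over a growing family of single hidden layer networks learns any square integrable regression function. With weight bounds of order $\log n$, his conditions admit $n^{1-\varepsilon}$ hidden units. He observed that most output weights must then be small. That leaves open whether the network needs all these small weights, and so whether the nominal number of units says much about the estimator. We determine the largest order of the number of units that are needed to reproduce a trained network's fitted values exactly. It is a vanishing fraction of the number supplied.

The standard bound comes from Carathéodory's theorem: about $n$ units suffice (Bengio et al., 2006; Rosset et al., 2007). A count of the same kind governs the theory of error surfaces. Venturi, Bandeira and Bruna (2018) exclude spurious valleys at width $n$, and Nguyen (2021) obtains connected sublevel sets at width $n+1$. Wang, Lacotte and Pilanci (2020) treat penalized rectifier networks at widths of order $n$. For narrower networks there are bounds on the height of barriers (Freeman & Bruna, 2017; Baturin, 2026), and exact results for polynomial activations (e.g., Du & Lee, 2018). For sigmoid networks on $n$ distinct inputs of fixed dimension, we know of no earlier result excluding spurious valleys at width $o(n)$. We obtain one at polylogarithmic width, for bounded weights and noisy targets.

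The closest work concerns mixture models. Polyanskiy and Wu (2020) found that the nonparametric maximum likelihood estimator of a univariate Gaussian mixture has only $O(\log n)$ atoms, a property they call self-regularization. Han, Shen and Wu (2026) study this property in higher dimensions. Jiang (2026) proves a polylogarithmic bound for a randomly reweighted likelihood, combining a continuous perturbation with low rank approximation as we do. These results describe the global optimum of a convex problem. White's problem is not convex, and his shared budget couples the units. Our argument handles this coupling and covers all local minima at once, including degenerate ones.

We keep the input dimension fixed and assume that the targets have a density. The exact results for logistic units assume inputs of finite precision. For arbitrary real inputs we prove the statement about valleys up to a tolerance that can be exponentially small in $n$.

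## 2. HEURISTICS

The training set consists of inputs $X_t\in[0,1]^r$ and scalar targets $Y_t$, $t=1,\dots,n$. A prime denotes transposition, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the sum norm. Put $\tilde X_t=(1,X_t')'$ and $Y=(Y_1,\dots,Y_n)'$. A hidden unit with activation function $\psi$ and input weights $\gamma\in\mathbb R^{r+1}$ has output vector

$$a(\gamma)=\big(\psi(\tilde X_1'\gamma),\dots,\psi(\tilde X_n'\gamma)\big)'.$$

A network with weights $\delta=(\beta_0,\dots,\beta_q,\gamma_1,\dots,\gamma_q)$ has fitted values and average squared error

$$F(\delta)=\beta_0\mathbf 1+\sum_{j=1}^q\beta_ja(\gamma_j),\qquad Q_n(\delta)=n^{-1}|Y-F(\delta)|^2 .$$

We minimize $Q_n$ over one of two sets, which we call *pooled* and *capped*:

$$W^{\rm p}(q,\Delta,\Gamma)=\Big\{\delta:\|\beta\|\le\Delta,\ \sum_j\|\gamma_j\|\le\Gamma\Big\},$$

$$W^{\rm c}(q,\Delta,\Gamma)=\Big\{\delta:\|\beta\|\le\Delta,\ \max_j\|\gamma_j\|\le\Gamma\Big\}.$$

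White's sieve $T(\psi,q,\Delta)$ is the set of network functions with weights in $W^{\rm p}(q,\Delta,q\Delta)$. He also mentions the simpler sufficient condition that defines $W^{\rm c}(q,\Delta,\Delta)$. Unit $j$ is *active* if $\beta_j\ne0$ and *idle* otherwise.

An analytic unit with weights of size $\tau$ can be approximated, to within any fixed power of $1/n$, by a polynomial of degree $O(\tau\log n)$. All such units therefore lie near a space of dimension $O((\tau\log n)^r)$. A pooled budget $\Gamma$ pays for at most $\Gamma/\tau$ steeper units. Balancing the two counts suggests the order $(\Gamma\log n)^{r/(r+1)}$.

This reasoning shows only that a small network comes close to the trained one. To see why a small network can match it exactly, suppose a local minimum has $k$ linearly independent active units. Perturb $Y$ within their span. Apart from a direction lost to the budget, the output weights absorb the perturbation, as they do for the lasso (Zou, Hastie & Tibshirani, 2007). If $k$ is much larger than the dimension found above, the units are nearly dependent in many directions. The weights must then react violently to $Y$ in each of these directions.

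But the weights are bounded, and they solve algebraic equations in $Y$. A bounded algebraic map can have an enormous Jacobian only on a set of very small volume, and noisy targets miss that set. The count succeeds because each unit contributes only $r+2$ unknowns. The degree of the equations is then $n^{O(k)}$, while the Jacobian can be made larger than any prescribed power of $n^k$.

Table 1 shows the resulting orders.

**TABLE 1. Orders of Magnitude for $\Delta=\log n$ and $(\log n)^{2r}\le q\le n/\log n$**

| Quantity | By dimension counting | This paper |
|---|---|---|
| Units used, White's sieve | $q$ | $(q\log^2 n)^{r/(r+1)}$ |
| Units used, capped weights | $q$ | $(\log n)^{2r}$ |
| Width that excludes spurious valleys, capped weights | $n$ | $(\log n)^{2r}$ |

## 3. EFFECTIVE COMPLEXITY OF CONNECTIONIST SIEVE ESTIMATORS

Throughout, $n\ge3$ and $\Delta,\Gamma\ge1$. Our first assumption concerns the noise.

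**ASSUMPTION A.1.** *Given the inputs, $Y$ has a density on $\mathbb R^n$. For some $K\ge1$, the conditional density of each $Y_t$ given the inputs and the other targets is at most $K$.* □

This holds for independent observations with bounded conditional densities, and it permits dependent errors. It places no restriction on the regression function or on the arrangement of the inputs. It excludes discrete targets and lagged targets used as inputs.

**ASSUMPTION A.2.** *For some integer $M\ge1$, either*

(i) *$\psi$ is the logistic function or the hyperbolic tangent, and each $MX_t$ has integer coordinates; or*

(ii) *$\psi$ is a real rational function of degree at most $M$, with $|\psi|\le4$ at all complex points within distance $1/4$ of $[-(r+1)\Gamma,(r+1)\Gamma]$.* □

Case (ii) allows arbitrary real inputs and includes $\psi(u)=1/(1+u^2)$, which belongs to White's class of activations. We put

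$$\Lambda=\log(nKM\Delta\Gamma).$$

Thus $\Lambda=O(\log n)$ whenever the budgets, $K$ and $M$ grow at most polynomially.

**DEFINITION 3.1.** *The effective complexity of a network is*

$$k(\delta)=\dim\operatorname{span}\{a(\gamma_j):1\le j\le q,\ \beta_j\neq0\}.\qquad\square$$

The following standard pruning lemma explains the name.

**LEMMA 3.2.** *Any $\delta$ can be joined to a network with at most $k(\delta)$ active units by a continuous path that changes only $\beta_1,\dots,\beta_q$, keeps $F$ constant and never increases $\|\beta\|$.* □

We can now state the main result.

**THEOREM 3.3.** *There is a constant $C\ge9$, depending only on $r$, with the following property. Given Assumptions A.1 and A.2, let*

$$k^*=C\big[\Lambda^r+(\Gamma\Lambda)^{r/(r+1)}\big]\quad\text{if }W=W^{\rm p},\qquad k^*=C(\Gamma\Lambda)^r\quad\text{if }W=W^{\rm c}.$$

*With probability at least $1-n^{-k^*}$, simultaneously for all $q$, every local minimizer $\delta$ of $Q_n$ on $W(q,\Delta,\Gamma)$ satisfies $k(\delta)\le k^*$.* □

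For White's sieve, this and the trivial bound $k(\delta)\le q$ give $k(\delta)\le2C(q\Delta\Lambda)^{r/(r+1)}$.

The proof yields two additions. In the capped case the bound holds at every first order stationary point. In the pooled case, if the input budget has a positive Lagrange multiplier, then all but $k^*$ of the vectors $\gamma_j$ are exactly zero before any pruning.

Both orders in Theorem 3.3 are attained, even for pure noise.

**THEOREM 3.4.** *Let $\psi$ be logistic. Let $\tau=\tau_n\ge\log n$, and suppose that $k\equiv(\tau\log n)^r\le n/\log n$. There is $c>0$, depending only on $r$, and for each large $n$ an i.i.d. sampling law satisfying A.1 and A.2(i) with $K\le n^2$ and $M\le n$, such that the following holds with probability tending to one. For all $q\ge k$ and $\Delta\ge1$, every global minimizer on $W^{\rm c}(q,\Delta,\tau)$ or on $W^{\rm p}(q,\Delta,k\tau)$ has effective complexity at least $ck$. If $k\le n^{1/8}$, the targets may be taken uniform on $[0,1]$.* □

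With $\Gamma=k\tau$ we have $k=(\Gamma\log n)^{r/(r+1)}$. Hence, for $\Delta\ge\log n$ and $(\Delta\log n)^r\le q\le n/\log n$, the worst case order for White's estimator over such laws is precisely $(q\Delta\log n)^{r/(r+1)}$.

White proposed choosing $q$ to minimize

$$C_n(q)=n^{-1}\sum_{t=1}^n\big[Y_t-\hat\theta^q_{n(t)}(X_t)\big]^2 .$$

We take $\hat\theta^q_{n(t)}$ to be a least squares network computed without observation $t$. It need not be unique, so we speak of the set of possible values of $C_n(q)$.

**COROLLARY 3.5.** *Given A.1 and A.2, let $n\ge4$, fix $\Delta$ and $\Gamma$, and let $W$ be pooled or capped. With probability at least $1-n^{-5}$, the minimum of $Q_n$ on $W(q,\Delta,\Gamma)$ is the same for all $q\ge k^*$, and the set of possible values of $C_n(q)$ is the same for all $q\ge k^*+1$.* □

In White's sieve, $q\ge k^*+1$ as soon as $q$ exceeds a constant multiple of $(\Delta\Lambda)^r$. From there on the limit on the number of units is redundant, and cross-validating $q$ only tunes the budget $q\Delta$. With capped weights and $\Delta=\Gamma=\log n$, nothing but tie-breaking distinguishes the widths in his window $[\lambda\bar q_n,\bar q_n]$ when $\bar q_n$ is a power of $n$.

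We turn to the error surface. A *spurious valley* is a connected component of a sublevel set of $Q_n$ that contains no global minimizer (Venturi et al., 2018).

**THEOREM 3.6.** *Given A.1 and A.2, let $k^*=C(\Gamma\Lambda)^r$. With probability at least $1-n^{-k^*}$, the following hold on $W^{\rm c}(q,\Delta,\Gamma)$.*

(a) *For all $q\ge k^*+1$ there is no spurious valley. From every point there is a continuous path to a global minimizer along which $Q_n$ never increases.*

(b) *For all $q\ge2k^*$, every nonempty sublevel set of $Q_n$ is path connected.* □

The paths may have level stretches. This is to be expected, since duplicating a unit can produce plateaus of suboptimal local minima at any width (Fukumizu & Amari, 2000; Ding, Li & Sun, 2019).

The last result drops Assumption A.2. It covers the logistic, hyperbolic tangent, arctangent and normal distribution functions with arbitrary real inputs.

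**THEOREM 3.7.** *Given A.1, suppose $Y_t\in[0,1]$. Let $\psi$ be real on $\mathbb R$, and holomorphic with $|\psi|\le3$ on the strip $|\operatorname{Im}u|\le1/2$. There is a constant $C'$, depending only on $r$, such that if $0<\zeta<1/3$ and*

$$q\ge C'\,\Gamma^r\big[\log(nK\Delta\Gamma)+\log\log(1/\zeta)\big]^r,$$

*then the following holds with probability at least $1-n^{-9}$. From every point of $W^{\rm c}(q,\Delta,\Gamma)$ there is a continuous path along which $Q_n$ never exceeds an earlier value by more than $\zeta$, and at whose end $Q_n$ is within $\zeta$ of its minimum.* □

Polylogarithmic width thus suffices for $\zeta=e^{-n}$ when $\Gamma=\Delta=\log n$ and $K$ is bounded. Polynomial approximation and dimension counting alone would give $\log(1/\zeta)$ in place of $\log\log(1/\zeta)$.

## 4. THEORETICAL FOUNDATIONS

Three general results underlie Theorem 3.3. The first says that a bounded algebraic system whose solutions are very sensitive to the data rarely has a solution. A *section* of a set $Z\subset\mathbb R^n\times\mathbb R^p$ is a $C^1$ map $y\mapsto u(y)$, defined on a nonempty open subset of $\mathbb R^n$, whose graph lies in $Z$.

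**THEOREM 4.1.** *Let $Y$ satisfy A.1, with the inputs fixed. Let $Z$ be a set of pairs $(y,u)$ in $\mathbb R^n\times[-R,R]^p$. For each $i$ let $z_i$ be either $u_i$ or $\exp(u_i/M)$. Suppose that in the coordinates $(y,z)$, $Z$ is the solution set of finitely many polynomial equations and $s$ strict or weak polynomial inequalities, all of degree at most $d$. Suppose also that the Jacobian of every section has, at every point, at least $m\ge1$ singular values of size $1/\epsilon$ or more. Then*

$$P[(Y,u)\in Z\text{ for some }u]\le(2d+6)^{p+s}\,(2npKR\epsilon)^m .\qquad\square$$

This is a form of Yomdin's quantitative Sard theorem (Yomdin & Comte, 2004). We need the exponent of the degree to be linear in $p+s$ and free of $n$, with no assumption that solutions are isolated. We obtain this by a deformation familiar from the critical point method (Basu, Pollack & Roy, 2006). Lerario, Rizzi and Tiberio (2024) give related bounds for approximate selections. Generic data have also been used to force low rank at critical points of semidefinite programs (Boumal, Voroninski & Bandeira, 2016). There the exceptional set is null, while ours may have interior and its volume must be estimated.

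The second result makes the approximation count of section 2 precise.

**LEMMA 4.2.** *Given A.2, let $1\le\tau\le\Gamma$ and $0<\epsilon\le e^{-\Lambda}$. Consider a network with at most $n+1$ units, with all $|\beta_j|\le4\Delta$ and all $|\gamma_{ji}|\le\Gamma$. Suppose that $\max_i|\gamma_{ji}|\le\tau$ for all but $h$ units. Then the Jacobian of $F$ has at most*

$$D=(r+2)h+\big\lceil C_0(\tau\log(1/\epsilon))^r\big\rceil$$

*singular values exceeding $\epsilon$, where $C_0$ depends only on $r$.* □

The argument of section 2 has a gap when the pooled budget binds. Changing an output weight then changes that unit's claim on the budget, so the output weights cannot absorb a perturbation on their own. The next lemma uses the second order condition to find other sensitive directions.

**LEMMA 4.3.** *Let $J$ be a matrix with at most $D$ singular values exceeding $\epsilon$. Let $S$ be symmetric, and suppose $H=J'J-S$ is positive semidefinite. Suppose there is a subspace $V_0$ of dimension $l$ on which $J$ is injective and $v'Sv=0$. Then there is a subspace of dimension at least $l-2D$ on which $J$ is injective and $|Hv|\le2\epsilon|Jv|$.* □

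## 5. SUMMARY AND DIRECTIONS FOR FURTHER RESEARCH

With continuous noise, the weight budgets determine how many hidden units a connectionist sieve estimator can use. Up to logarithms, White's budget supports $(q\Delta)^{r/(r+1)}$ units and a cap on each unit supports $\Delta^r$. Further width changes neither the least attainable error nor the cross-validation criterion when the budgets are held fixed. With capped weights, one spare unit removes every spurious valley.

Several questions remain. We do not know whether the exact results hold for logistic units with arbitrary real inputs, or for binary targets. Theorem 3.6 is proved only for capped weights, because an idle unit cannot move freely once a pooled budget is exhausted. Theorem 3.4 shows that our bounds on effective complexity are sharp, but it does not show that valleys occur at smaller widths. Finally, the existence of descending paths does not imply that a gradient method will find one.

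## MATHEMATICAL APPENDIX

Except in the proof of Theorem 3.4, we condition on the inputs. Unspecified constants depend only on $r$, and dots denote derivatives of $\psi$. We use three groups of known facts.

**(F1)** (Trefethen, 2013, ch. 8.) Consider the ellipse with foci $\pm a$ and minor semiaxis $b$, and put $\varrho=\exp\operatorname{arsinh}(b/a)$. A function holomorphic and bounded by $B$ inside it has $l$th Chebyshev coefficient on $[-a,a]$ of size at most $2B\varrho^{-l}$. The $l$th Chebyshev polynomial is bounded by $\varrho^l$ there.

**(F2)** (Heintz, 1983.) Define the degree of a complex affine algebraic set as the sum of the degrees of its irreducible components. Then $\deg(V\cap V^*)\le\deg V\cdot\deg V^*$.

**(F3)** (Coste, 2000.) A semialgebraic set has finitely many connected components. A projection of such a set has a semialgebraic right inverse on its image. A semialgebraic map on a subset of $\mathbb R^n$ is $C^1$ on an open set of full measure in its domain. A continuous semialgebraic function on a compact semialgebraic set becomes affine on each simplex of a finite simplicial complex after a homeomorphism.

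For a network with residual vector $\rho=y-F$, put $g(\gamma)=\rho'a(\gamma)$, with $\rho$ held fixed in $\nabla g$. For active units put $s_j=\operatorname{sign}\beta_j$. At a stationary point there is $\lambda\ge0$ such that

$$s_jg(\gamma_j)=\lambda\ \text{ for active }j,\qquad|g(\gamma_j)|\le\lambda\ \text{ for all }j,\qquad|\rho'\mathbf 1|\le\lambda,\qquad\rho'F=\lambda\Delta.\tag{1}$$

In the capped case, for each active $j$, $\nabla g(\gamma_j)$ is orthogonal to the smallest face of the ball $\{\|\gamma\|\le\Gamma\}$ containing $\gamma_j$. In the pooled case there is $\kappa\ge0$ such that, for all $j$,

$$\beta_j\nabla g(\gamma_j)\in\kappa\,\partial\|\gamma_j\|,\tag{2}$$

where $\partial$ denotes the subdifferential.

**Proof of Lemma 3.2.** If the active output vectors are dependent, choose a nontrivial relation $\sum b_ja(\gamma_j)=0$ among them with $\sum s_jb_j\le0$. Some $s_jb_j$ is negative. Move $\beta$ in the direction $b$ until a weight first vanishes. This preserves $F$ and does not increase $\|\beta\|$. Repeat until the active vectors are independent. □

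**Proof of Theorem 3.3.** In the capped case put $\tau=\Gamma$ and $h=0$. In the pooled case put

$$\tau=\max\{1,(\Gamma/\Lambda^r)^{1/(r+1)}\},\qquad h=\lfloor\Gamma/\tau\rfloor .$$

At most $h$ units of a feasible network have $\|\gamma_j\|>\tau$. Put $\epsilon=e^{-A\Lambda}$, where $A\ge1$ is chosen in Step 4, and let $D$ be as in Lemma 4.2.

*Step 1: Two families of sets.* Fix $2\le k\le n+1$ and signs $s_1,\dots,s_k$. We consider pairs $(y,u)$, where $u$ lists the weights of a $k$-unit network satisfying:

(a) all $|\beta_j|\le4\Delta$, while $|\gamma_{ji}|\le\Gamma$ for $j\le h$ and $|\gamma_{ji}|\le\tau$ for $j>h$;

(b) the vectors $s_ja(\gamma_j)-s_1a(\gamma_1)$, $j=2,\dots,k$, are linearly independent.

For a set of *type I*, also fix affine hulls $E_1,\dots,E_k$ of faces of the ball $\{\|\gamma\|\le\Gamma\}$, allowing $E_j=\mathbb R^{r+1}$. The set is defined by (a), (b) and

(c) for all $j$, $\gamma_j\in E_j$, $\nabla g(\gamma_j)$ is orthogonal to the directions of $E_j$, and $s_jg(\gamma_j)=s_1g(\gamma_1)$.

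For a set of *type II*, fix instead nonzero vectors $\sigma_j\in\{0,\pm1\}^{r+1}$. Where $\sigma_{ji}=0$, set $\gamma_{ji}=0$ and omit it from $u$. Write an increment of $u$ as $(b,c)$, with $b$ for the output weights and $c$ for the input weights, and put

$$\mathcal T=\Big\{(b,c):b_0=0,\ \sum_{j=1}^ks_jb_j=0,\ \sum_{j=1}^k\sigma_j'c_j=0\Big\}.$$

Let $J=\partial F/\partial u$, $S=\sum_t\rho_t\nabla^2F_t$ and $H=J'J-S$. Thus $H$ is the Hessian of $|y-F|^2/2$. The set is defined by (a), (b) and

(d) $J'\rho$ is orthogonal to $\mathcal T$, and $H$ is positive semidefinite on $\mathcal T$.

For each $k$ there are at most $2\cdot2^k3^{k(r+1)}$ sets in all.

*Step 2: Each local minimizer yields a point of one of these sets.* Let $\delta$ be a local minimizer for targets $y$, with $k(\delta)\ge3$. We produce a point $(y,u)$ with $k\ge k(\delta)-1$. In each case we list the units with $\|\gamma_j\|>\tau$ first.

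Suppose that the weights are capped, or that $\kappa=0$. Put $k=k(\delta)$, and choose $k$ active output vectors spanning a parallelepiped of greatest volume. By Cramer's rule, every active vector is a combination of these with coefficients in $[-1,1]$. So $F$ is reproduced by these $k$ units with output weights of size at most $\Delta$. Retain their original signs $s_j$. The residual is unchanged, so the first order conditions give (c). Conditions (a) and (b) are immediate.

Suppose next that the weights are pooled and $\kappa>0$. By (2), idle units have $\gamma_j=0$. Absorb all units with $\gamma_j=0$ into the intercept, which then has size at most $4\Delta$. Let $k$ be the number of remaining units, all of them active, and let $\sigma_j$ be the sign vector of $\gamma_j$. Then $k\ge k(\delta)-1$. Small moves in $\mathcal T$ preserve both sum norms, so (d) holds.

To verify (b), suppose that $\sum s_jb_j=0$ and $\sum b_ja(\gamma_j)=0$. Put $b_0=0$ and $v=(b,0)\in\mathcal T$. Then $Jv=0$, and $v'Sv=0$ because $F$ is linear in $\beta$. Semidefiniteness gives $w'Hv=0$ for all $w\in\mathcal T$. Taking $w=(0,c)$ and using (2), we get

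$$0=\sum_jb_j\nabla g(\gamma_j)'c_j=\kappa\sum_j(b_j/\beta_j)\,\sigma_j'c_j .$$

The numbers $\sigma_j'c_j$ are arbitrary subject to having sum zero. Hence $b_j=t\beta_j$ for a common $t$. Then $0=\sum s_jb_j=t\sum|\beta_j|$, so $b=0$. This proves (b), and with it $k\le n+1$.

*Step 3: Sections are sensitive.* Let $U=\partial u/\partial y$ be the Jacobian of a section at some point. By Lemma 4.2, $J$ has at most $D$ singular values exceeding $\epsilon$.

For type I, differentiate $s_jg(\gamma_j)=s_1g(\gamma_1)$ with respect to $y$. The terms $\nabla g(\gamma_j)'d\gamma_j$ vanish by (c), and $d\rho=dy-JU\,dy$. Therefore

$$U'J'w=w$$

for all $w$ in the span of the $k-1$ vectors in (b). Require $w$ to be orthogonal to the left singular vectors of $J$ with singular value above $\epsilon$. Then $|J'w|\le\epsilon|w|$. The display shows that $J'$ is injective on these $w$. So $U$ has at least $k-1-D$ singular values of size $1/\epsilon$ or more.

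For type II, differentiate $v'J'\rho=0$ for fixed $v\in\mathcal T$. This gives

$$U'Hv=Jv.$$

Apply Lemma 4.3 to the restriction of $J$ and the compression of $S$ to $\mathcal T$. Take for $V_0$ the vectors $(b,0)$ in $\mathcal T$, so that $l=k-1$; condition (b) gives injectivity. Then impose the three linear conditions $Hv\in\mathcal T$, under which $Hv$ equals its compression. We obtain a subspace of dimension at least $k-4-2D$ on which $J$ is injective and $|Hv|\le2\epsilon|Jv|$. By the display, $H$ is injective there too. So $U$ has at least $k-4-2D$ singular values of size $1/(2\epsilon)$ or more.

Thus, for either type and $k\ge4D+8$, the sensitivity hypothesis of Theorem 4.1 holds with $m=\lceil k/2\rceil$ and with $2\epsilon$ in place of $\epsilon$.

*Step 4: Counting.* There are $p\le(r+2)k+1$ unknowns, bounded by $R=4\Delta\Gamma$. Under A.2(i), use the coordinates $z_{ji}=\exp(\gamma_{ji}/M)$, as in Bartlett and Williamson (1996). Then $\exp(\tilde X_t'\gamma_j)$ is a monomial of degree at most $(r+1)M$. The condition $\gamma_j\in E_j$ consists of equations $z_{ji}=1$ and at most one binomial equation. Under A.2(ii), keep the original coordinates.

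In either case the values of $\psi,\dot\psi,\ddot\psi$ at $\tilde X_t'\gamma_j$ are rational functions of degree $O(M)$, with denominators that do not vanish under (a). Hence the entries of $a(\gamma_j)$, $\nabla g(\gamma_j)$, $\rho$, $J$ and $H$ have a common positive denominator, and have degree $O(nkM)$.

Condition (a) consists of $2p$ linear inequalities. Condition (b) says that a Gram determinant is positive. If $H_{\mathcal T}$ is the compression of $H$, semidefiniteness says that the coefficients of $\det(tI+H_{\mathcal T})$ are nonnegative. The other conditions are equations. Clearing denominators, we get $s\le3p+1$ and $d=O(n^3M)$.

By Theorem 4.1, the probability that $Y$ lies in the projection of some set with a given $k\ge4D+8$ is at most

$$2^{k+1}3^{k(r+1)}(2d+6)^{4p+1}(4npKR\epsilon)^{\lceil k/2\rceil}\le\exp(C_1\Lambda k-A\Lambda k/2),$$

where $C_1$ does not depend on $A$. Take $A=2C_1+4$, so that this is at most $n^{-2k}$.

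By the choice of $\tau$ and $h$, a large enough $C$ ensures $k^*\ge4D+9$. Summing over $k>k^*-1$ gives at most $2n^{-2(k^*-1)}\le n^{-k^*}$. None of the sets depends on $q$, so Step 2 completes the proof. □

**Proof of Theorem 3.4.** Put

$$\xi=\frac{\log n}{8\pi},\qquad M=\Big\lfloor\frac{\tau\xi}{8\pi r}\Big\rfloor,\qquad N=M^r,\qquad\sigma=\tfrac12\min\{1,n^{1/4}k^{-2}\}.$$

For large $n$, $N$ is of order $k$ and $N\le k/600$. Let $X_t$ be uniform on the grid $\mathcal G=\{0,1/M,\dots,(M-1)/M\}^r$. Let $Y_t$ be independent of $X_t$ and uniform on $[1/2-\sigma,1/2+\sigma]$. The assertions about $K$, $M$ and the targets follow.

Let $\mathcal H\subset\mathbb R^N$ be the symmetric convex hull of the output vectors on $\mathcal G$ of units with $\|\gamma\|\le\tau$. We claim that $\mathcal H$ contains the ball of radius $\eta=n^{-1/8}/(4k)$ about zero. It suffices to bound its support function below.

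Let $\nu\in\mathbb R^N$ have norm one. By Parseval's identity there is $\omega\in\{0,\dots,M-1\}^r$ with $|\sum_x\nu_xe^{2\pi i\omega'x}|\ge1$. Put $w=2\pi\omega/\xi$, so that $\|w\|\le\tau/4$, and let $G(b)=\sum_x\nu_x\psi(w'x-b)$. The logistic density has characteristic function $\pi\xi/\sinh\pi\xi$. Hence

$$\Big|\int_{\mathbb R}e^{i\xi b}\,dG(b)\Big|\ge\frac{\pi\xi}{\sinh\pi\xi}\ge e^{-\pi\xi}=n^{-1/8}.$$

Since $\dot\psi(u)\le e^{-|u|}$, the range $|b|>3\tau/4$ contributes at most $2\sqrt Ne^{-\tau/2}\le2\tau^re^{-\tau/2}$. This is at most $n^{-1/8}/2$ for large $n$. Integration by parts bounds the rest by

$$(2+3\tau\xi/2)\max_{|b|\le3\tau/4}|G(b)|\le2k\max_{|b|\le3\tau/4}|G(b)|.$$

The maximum is therefore at least $\eta$, which proves the claim.

Every grid point is observed with probability at least $1-Ne^{-n/N}$, which tends to one. On this event let $v$ be the vector of cell means minus $1/2$. For the count $n_x$ in a cell we have $E[1/n_x;\,n_x>0]\le2N/n$. It follows that

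$$|v|=O_P(\sigma N/\sqrt n)=O_P(n^{-1/4}/k)=o_P(\eta).$$

So $v\in\mathcal H/2$ with probability tending to one. By Lemma 3.2, the cell means are then fitted exactly by at most $N$ units with $\|\gamma_j\|\le\tau$, $\beta_0=1/2$ and $\|\beta\|\le1$. This network is feasible in both problems, so every global minimizer fits the cell means exactly.

If a global minimizer has effective complexity $l$, Lemma 3.2 places the vector of cell means in the image of a fixed smooth map on $\mathbb R^{l(r+2)+1}$. That image is null when $l(r+2)+1<N$. The cell means have a density, so almost surely $l\ge(N-1)/(r+2)$. □

**Proof of Corollary 3.5.** Each delete-one sample satisfies A.1. Apply Theorem 3.3 to these samples and to the full sample. The total failure probability is at most $n(n-1)^{-9}+n^{-9}\le n^{-5}$.

For each sample, a minimizer of any width can be pruned to at most $k^*$ active units. Deleting idle units and adding zero units both preserve feasibility. The minimum is therefore the same for all $q\ge k^*$.

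Restoring observation $t$ raises the effective complexity of a delete-one minimizer by at most one. Pruning with respect to all $n$ inputs gives at most $k^*+1$ active units, with the same delete-one error and the same prediction at $X_t$. That prediction is thus possible at every width $q\ge k^*+1$. □

**Proof of Theorem 3.6.** Work on the event of Theorem 3.3. In the coordinates of Step 4, the feasible set is compact and semialgebraic, and $Q_n$ is continuous and semialgebraic.

(a) Let $\mathcal C$ be a component of a sublevel set. It is compact, and it is open in that sublevel set. So every minimizer of $Q_n$ on $\mathcal C$ is a local minimizer on $W^{\rm c}$. Take one. By Theorem 3.3 and Lemma 3.2 we can move it within $\mathcal C$, keeping $F$ fixed, until some unit is idle.

We now use the idle unit as a certificate, as in Haeffele and Vidal (2017). Its input weights can be moved to any $\gamma$ with $\|\gamma\|\le\Gamma$ without changing $F$ or leaving $\mathcal C$. Each resulting point is a local minimizer. Each therefore satisfies (1), with the same $\lambda=\rho'F/\Delta$. Hence $|\rho'a(\gamma)|\le\lambda$ for every admissible $\gamma$. Any feasible vector of fitted values $\tilde F$ then has $\rho'\tilde F\le\lambda\Delta=\rho'F$, so

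$$|Y-\tilde F|^2\ge|Y-F|^2+|\tilde F-F|^2 .$$

Thus $\mathcal C$ contains a global minimizer, and all global minimizers have the same fitted values.

For the paths, use (F3) to regard $Q_n$ as affine on each simplex of a finite complex. From any point one can descend to a vertex. Given a starting point, let $v$ be a lowest vertex reachable by a nonincreasing path. No reachable point is lower than $v$. Join $v$ to a global minimizer by a polygonal path in $\{Q_n\le Q_n(v)\}$. Unless $v$ is optimal, this path stays level for a possibly empty initial stretch and then strictly descends. That gives a lower reachable point, a contradiction.

(b) By (a), it suffices to join two global minimizers through global minimizers. Prune each to at most $k^*$ active units. An active unit can be moved to an idle position by copying its input weights there and then transferring its output weight linearly. Since $q\ge2k^*$, we can make the two sets of active positions disjoint. Next move idle input weights until the two networks have the same input weights. Linear interpolation of the output weights now preserves feasibility and the common fitted values. □

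**Proof of Theorem 3.7.** Put $a=(r+1)\Gamma$, and let $\psi_M$ be the Chebyshev partial sum of degree $M$ on $[-3a,3a]$. Apply (F1) with minor semiaxes $1/2$ and $3/8$. On the smaller ellipse, $|\psi-\psi_M|\le C_2\Gamma e^{-c_2M/\Gamma}$. This is at most $\zeta/(18\Delta^2)$ for some $M=O(\Gamma\log(\Delta\Gamma/\zeta))$.

The smaller ellipse contains the rectangle $[-2a,2a]\times[-1/4,1/4]$, so $\psi_M$ satisfies A.2(ii). Replacing $\psi$ by $\psi_M$ changes each fitted value by at most $\zeta/(18\Delta)$. It therefore changes $Q_n$ by at most $(2+7\Delta)\zeta/(18\Delta)\le\zeta/2$. For this $M$ we have $\Lambda=O(\log(nK\Delta\Gamma)+\log\log(1/\zeta))$. The paths given by Theorem 3.6(a) for $\psi_M$ have the required properties. □

**Proof of Theorem 4.1.** We first construct a section of controlled degree. Replace each inequality $\varphi\ge0$ by $\varphi-w^2=0$, and each inequality $\varphi>0$ by $\varphi w^2-1=0$, using a new variable $w$ each time. Let $v\in\mathbb R^N$, $N=p+s$, collect $z$ and the new variables. Let $\Phi(y,v)$ be the sum of the squares of all the equations. Then $\deg\Phi\le2d+4$, and the projection $\pi Z$ of $Z$ is the set of $y$ for which $\Phi(y,\cdot)$ has a real zero.

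Put $\mu=2d+6$, and consider the complex solutions $(y,v,\eta)$ of

$$\partial\Phi/\partial v_i+\mu\eta v_i^{\mu-1}=0,\qquad i=1,\dots,N.\tag{3}$$

For fixed $y$ and $\eta\ne0$, these equations express each $v_i^{\mu-1}$ as a polynomial of lower total degree in $v$. The quotient algebra is thus finite dimensional, and there are finitely many solutions $v$.

Let $V$ be the union of those irreducible components of (3) not contained in $\{\eta=0\}$. Then $\dim V\le n+1$. Hence $V^0=V\cap\{\eta=0\}$ has dimension at most $n$, and by (F2) it has degree at most $\mu^N$.

Let $y\in\pi Z$, say $\Phi(y,v^*)=0$. For real $\eta>0$ let $v_\eta$ minimize $\Phi(y,v)+\eta\sum v_i^\mu$ over real $v$. Then $(y,v_\eta,\eta)\in V$. Comparison with $v^*$ shows that $v_\eta$ is bounded and that $\Phi(y,v_\eta)\to0$ as $\eta\to0$. A limit point gives a real point of $V^0$ over $y$ at which $\Phi=0$.

By (F3) we can select such a point semialgebraically, and the selection is $C^1$ on an open set $O$ of full measure in $\pi Z$. If $O$ is empty we are done. Otherwise the selection gives a section $u$ on $O$.

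Let $I\subset\{1,\dots,n\}$ and $B\subset\{1,\dots,p\}$ range over sets of size $m$. The squares of the $m\times m$ minors of a matrix sum to at least the squared product of its $m$ largest singular values. So on $O$,

$$\sum_{I,B}\big|\det(\partial u_B/\partial y_I)\big|\ge\epsilon^{-m}.\tag{4}$$

Since $\dim V^0\le n$, the projection of $V^0$ onto the $n$ coordinates $(y_{-I},z_B)$ has finite fibers outside a proper algebraic subset. By (F2), a finite fiber has at most $\mu^N$ points. Hence the map $y\mapsto(y_{-I},u_B(y))$ takes almost every value at most $\mu^N$ times.

Let $f$ be the density of $Y$, and $f_{-I}$ that of $Y_{-I}$. Assumption A.1 says that $f\le Kf_{-\{t\}}$ for each $t$. Integrating out coordinates and iterating gives $f\le K^mf_{-I}$. By the area formula,

$$\int_O\big|\det(\partial u_B/\partial y_I)\big|\,f(y)\,dy\le K^m\mu^N(2R)^m .$$

Sum over the at most $(np)^m$ pairs $(I,B)$ and use (4). □

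**Proof of Lemma 4.2.** The bound $|\psi|\le4$ of A.2(ii) holds in case (i) as well. By Cauchy's estimate, $|\dot\psi|\le32$ within distance $1/8$ of the interval $[-(r+1)\tau,(r+1)\tau]$. By (F1), both $\psi$ and $\dot\psi$ are within $C_3\tau e^{-c_3l/\tau}$ of polynomials of degree $l$ on this interval.

The columns of the Jacobian are the sample values of $1$, $\psi(\tilde x'\gamma_j)$ and $\beta_j\tilde x_i\dot\psi(\tilde x'\gamma_j)$. Substitute the polynomials for all but the $h$ exceptional units. The new matrix has rank at most $(r+2)h+(l+2)^r$. It has $O(n^2)$ entries, so it differs from the Jacobian in operator norm by at most

$$C_4n\Delta\tau e^{-c_3l/\tau}\le C_4\epsilon^{-1}e^{-c_3l/\tau}.$$

This is at most $\epsilon$ for some $l=O(\tau\log(1/\epsilon))$. □

**Proof of Lemma 4.3.** Let $E_+$ be the span of the eigenvectors of $S$ with nonnegative eigenvalues, and let $N=E_+\cap\ker J$. For $v\in N$ we have $0\le v'Sv\le|Jv|^2=0$, and so $Sv=0$. The form $v'Sv$ therefore vanishes on the direct sum $V_0\oplus N$. This sum meets the negative spectral subspace only at zero. Hence $\dim E_+\ge l+\dim N$.

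Since $J'J-S$ is positive semidefinite, $S$ has at most $D$ eigenvalues above $\epsilon^2$. The spectral subspace $E_0$ for $[0,\epsilon^2]$ thus has dimension at least $l+\dim N-D$, and it contains $N$. For $v\in E_0$,

$$|Sv|^2\le\epsilon^2v'Sv\le\epsilon^2|Jv|^2 .$$

Take a complement of $N$ in $E_0$; on it $J$ is injective. Within this complement, require $Jv$ to be orthogonal to the left singular vectors of $J$ with singular value above $\epsilon$. This costs at most $D$ dimensions and gives $|J'Jv|\le\epsilon|Jv|$. The triangle inequality completes the proof. □
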